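# On the Expressiveness of the Chain Graph Interpretations with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The interpretations of chain graphs have been compared by counting the independence models that each can represent. When all $n$ variables are observed, all three standard interpretations, as well as directed acyclic graphs, give $2^{n^2/2+O(n\log n)}$ models. We show that hidden variables separate them at the leading order of the exponent. With $n$ observed and arbitrarily many hidden variables, the Andersson-Madigan-Perlman interpretation represents $2^{\alpha n^2+O(n^{3/2})}$ models, where $\alpha=\frac14\log_2 6\approx0.6462$. The Lauritzen-Wermuth-Frydenberg interpretation, the multivariate regression interpretation and directed acyclic graphs each represent $2^{(\beta+o(1))n^2}$ models, for an explicit $\beta\approx0.6025$. Thus exactly one of the three interpretations has a larger exponent than directed acyclic graphs, and almost none of its marginal models is available under the other two. A superlinear number of hidden variables suffices to reach these exponents, while a sublinear number leaves them at $1/2$. The proof rests on a class of graphs over the observed variables that represents exactly the marginal Andersson-Madigan-Perlman models.

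**Keywords:** Chain graphs, hidden variables, marginalization, ancestral graphs, asymptotic enumeration.

## 1. Introduction

Chain graphs (CGs) add a symmetric edge to directed acyclic graphs (DAGs). The edge has three standard readings: the Lauritzen-Wermuth-Frydenberg (LWF) [5], the Andersson-Madigan-Perlman (AMP) [1] and the multivariate regression (MVR) [3] interpretation. None contains another, which raises the question of which one can express the most.

Sonntag and Peña [19], continuing [13, 20], addressed this question by estimating the number of independence models under each interpretation for up to 20 nodes. They found AMP and MVR nearly tied, LWF at about 65% of their level, and DAGs behind by an exponential factor. Rigorous results on related counts concern the number of CGs [21], the number of DAG models [18] and the sizes of equivalence classes of random graphs [6].

That comparison assumes that every variable is observed. In applications, the measured variables are usually part of a larger system, and only a margin of its independence model is seen. Margins of DAGs are described by ancestral graphs [16], and margins of LWF CGs by anterial graphs [17]. For AMP CGs, Peña introduced two classes that cover some margins [14, 15]. He showed that the class of marginal AMP (MAMP) CGs is not closed under marginalization, and obtained a form of closure by adding error nodes [15]. It is known that some AMP models are not margins of DAGs [16]. We know of no published count of the marginal AMP or LWF models.

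In this article we determine the leading exponent of the number of marginal models for all three interpretations. AMP exceeds both other interpretations by a factor $2^{(0.0437\ldots+o(1))n^2}$, whereas LWF and MVR exceed DAGs by at most $2^{o(n^2)}$. We also characterize the marginal AMP models by graphs with no auxiliary nodes and at most one edge per pair of nodes.

Section 2 describes the approach, and Section 3 introduces the graphs for the AMP interpretation. Section 4 states the counting results and Section 5 concludes. Notation and proofs are in the Appendix.

## 2. The Counting Approach

Let $O=\{1,\dots,n\}$ be the set of observed nodes. Let $G$ be a CG whose nodes include $O$, the other nodes being *hidden*. The *margin* of $G$ is the set of its separations $X\perp Y\mid Z$ with $X,Y,Z\subseteq O$.

For $\mathcal I\in\{\mathrm{DAG},\mathrm{LWF},\mathrm{AMP},\mathrm{MVR}\}$, a *marginal $\mathcal I$ model* is the margin of a graph of type $\mathcal I$. We write $M_{\mathcal I}(n)$ for the number of these models, and $M_{\mathcal I}(n,h)$ for the number obtainable with at most $h$ hidden nodes. The quantity estimated in [19] is $M_{\mathcal I}(n,0)$. All logarithms are to base 2.

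A CG is determined by its skeleton and an ordered partition of its nodes, and DAGs with different skeletons have different models. Hence

$$2^{\binom n2}\le M_{\mathcal I}(n,h)\le (n+h)^{n+h}\,2^{\binom{n+h}2}.\tag{1}$$

Without hidden nodes, a pair of nodes therefore carries essentially one bit.

With hidden nodes, a pair can have three states even after an order has been fixed: no edge, a directed edge, or a dependence through a hidden node. The pairs that can use all three states form, roughly speaking, a triangle-free graph. The best one can hope for is thus two equal layers, with three states between the layers and two inside each. This gives $3^{n^2/4}2^{n^2/4}=6^{n^2/4}$ configurations.

We show that under the AMP interpretation essentially this many configurations can be told apart by their independences. Under the other interpretations, long collider routes destroy the independences inside the upper layer. The optimum then has three unequal layers and a smaller exponent.

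## 3. Marginal Graphs for the AMP Interpretation

**Definition 1.** A *shaded graph* has white and black nodes, *arrows* $u\to v$, and symmetric *links* $u\sim v$ between distinct nodes. A pair may carry both an arrow and a link. There must be an integer rank function $r$ such that

- $r(u)<r(v)$ for every arrow $u\to v$, and
- $r(u)\le r(v)$ for every link $u\sim v$ with $u$ white.

Linked nodes are *partners*. A link is *bad* if one of its nodes is an ancestor of the other along arrows. A shaded graph without bad links is *ancestral*.

An arrow has a tail and a head. The end of a link is a head at a black node and is *plain* at a white node. An inner occurrence of a node on a route is a *triplex* if one of the two edge ends there is a head and neither is a tail. The route is *$Z$-open* if its triplex occurrences are in $Z$ and its other inner occurrences are outside $Z$. For disjoint $X,Y,Z$, we write $X\perp Y\mid Z$ if no $Z$-open route joins $X$ and $Y$.

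An AMP CG is a shaded graph with all nodes white, and an MVR CG is one with all nodes black. The new element is the link between a white and a black node.

> **Algorithm 1: Marginalization.** Input: a shaded graph $G$ and a set $O$ of its nodes.
>
> 1. For each node $u\notin O$ in turn:
>    - (a) While $u$ has a white child $v$, link every two partners of $v$ and colour $v$ black.
>    - (b) Add $p\to c$ for every parent $p$ and child $c$ of $u$. Link each child of $u$ to every other child or partner of $u$. If $u$ is white, link every two partners of $u$. Delete $u$.
> 2. Until nothing changes, apply the following rules to the bad links $a\sim b$, where $a$ is the ancestor:
>    - (a) Add $a\to b$.
>    - (b) If $a\to b$ is present, add $p\to b$ for every parent $p$ of $a$. If moreover $a$ is black, add $x\sim b$ for every partner $x\ne b$ of $a$.
> 3. Delete all bad links.

**Theorem 1.** *Algorithm 1 returns, in polynomial time, an ancestral shaded graph on $O$ that represents the margin of $G$. An independence model is a marginal AMP model iff it is represented by an ancestral shaded graph.*

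Steps 1(b) and 2 adapt the usual projections of DAGs with hidden nodes [16]. Step 1(a) is related to Peña's constraint C3 for MAMP CGs [15].

## 4. Results

Let

$$\theta=\log 3-1,\qquad \alpha=\frac{\log 6}{4}=0.64624\ldots,\qquad \beta=\frac12+\frac{\theta^2}{4\theta+1}=0.60245\ldots$$

*Table 1: The limit of $n^{-2}\log M_{\mathcal I}(n,h)$.*

| Hidden nodes | DAG | MVR | LWF | AMP |
|---|---|---|---|---|
| $h=o(n)$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $h/n\to\infty$, or unrestricted | $\beta$ | $\beta$ | $\beta$ | $\alpha$ |

### 4.1. The Number of Marginal Models

**Theorem 2.** $\ \alpha n^2-O(n^{3/2})\le\log M_{\rm AMP}(n)\le\alpha n^2+O(n\log n)$.

**Theorem 3.** *For $\mathcal I\in\{\mathrm{LWF},\mathrm{MVR},\mathrm{DAG}\}$, $\ \log M_{\mathcal I}(n)=(\beta+o(1))n^2$.*

Every AMP CG has a faithful Gaussian distribution [10]. All models counted in Theorem 2 are therefore independence models of Gaussian distributions.

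### 4.2. Intersections between the Interpretations

**Corollary 1.** *The fraction of marginal AMP models that are marginal LWF or MVR models is $2^{-(\alpha-\beta+o(1))n^2}$. This remains true if the LWF and MVR CGs may also have selection nodes, that is, nodes that are always conditioned on.*

MAMP CGs cover a still smaller fraction. Such a graph is determined by its skeleton, its ordered connectivity components and its undirected components, so there are only $2^{n^2/2+O(n\log n)}$ of them.

### 4.3. The Number of Hidden Variables Needed

**Theorem 4.** *If $h=o(n)$, then $\log M_{\mathcal I}(n,h)=(\frac12+o(1))n^2$ for all four classes. If $h/n\to\infty$, then $\log M_{\mathcal I}(n,h)=\log M_{\mathcal I}(n)-o(n^2)$ for all four classes.*

## 5. Conclusion

When hidden variables are unrestricted and $n$ is large, AMP is the most expressive of the three interpretations in terms of the number of independence models. It is also the only one whose leading exponent exceeds that of DAGs. The near tie between AMP and MVR observed in [19] thus depends on the absence of hidden variables.

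As in [19], the counts are dominated by dense graphs, so they do not rank the interpretations on sparse systems. The error term of Theorem 3 may also hide a substantial difference between LWF CGs and DAGs. We have not determined the exponents for $h$ proportional to $n$, nor the exponent for AMP CGs with both hidden and selection nodes, for which Theorem 2 gives only a lower bound.

## Appendix A

### Notation

A *route* is an alternating sequence of nodes and edges in which repetitions are allowed. A node $u$ is an *ancestor* of $v$ if there is a directed path of positive length from $u$ to $v$.

For AMP and MVR CGs we use the route criterion of Section 3. The version in [19] also lets a triplex node be an ancestor of $Z$. The two versions agree, since from such a node one can make a detour along arrows to the nearest node of $Z$ and back.

For an LWF CG, write $u\preceq v$ if $v$ can be reached from $u$ along undirected edges and forward arrows, allowing $u=v$. Let $\mathrm{ant}(W)=\{u:u\preceq w\text{ for some }w\in W\}$. Let $G^m_W$ be the moral graph on $\mathrm{ant}(W)$, obtained from the induced subgraph by joining any two parents of a common connectivity component and then dropping directions.

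A *section* of a route is a maximal subroute of undirected edges, possibly a single node. It is a *collider section* if it has an adjoining edge on each side and both have heads at it. The following standard criteria for $X\perp Y\mid Z$ are equivalent [5, 22]; see also [17, Section 3].

- $Z$ separates $X$ from $Y$ in $G^m_{X\cup Y\cup Z}$.
- No route from $X$ to $Y$ is open, where *open* means that every collider section meets $Z$ and no other section does.

### Proofs for Section 3

We use the following observation about shaded graphs.

**(L)** Suppose an open route leaves a node $v$ and later returns to it, and both of these edge ends are of the kind that links have at $v$. Then deleting the part in between leaves an open route.

If either occurrence is an end of the route, there is nothing to check. Otherwise both occurrences are triplexes or neither is, according to whether $v\in Z$. For black $v$, the two outer edge ends are then both heads or both tails. For white $v$, they are both heads or neither is a head. In each case the merged occurrence has the same status as before.

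**Lemma 1.** *Step 1(a) yields a shaded graph and does not change whether $X\perp Y\mid Z$ holds, for any $Z$ with $u\notin Z$.*

*Proof.* Consider one white child $v$ of $u$. If $x,y$ are partners of $v$ and $x$ is white, then $r(x)\le r(v)\le r(y)$, so $r$ remains a rank function. Recolouring $v$ changes the status only of occurrences of the form $x\sim v\sim y$.

On a shortest open route in the old graph, every such occurrence has $x\ne y$, by (L). Replacing each by the link $x\sim y$ gives an open route in the new graph.

Conversely, take an open route in the new graph and expand every added link to $x\sim v\sim y$. If $v\notin Z$, the result is open in the old graph. If $v\in Z$, it becomes open when every occurrence $x\sim v\sim y$ is replaced by $x\sim v\leftarrow u\to v\sim y$. □

**Lemma 2.** *If all children of $u$ are black, step 1(b) yields a shaded graph that represents the margin over the other nodes.*

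*Proof.* New arrows increase the rank. If a new link $x\sim y$ has a white node $x$, then $x$ was a partner of $u$. Either $y$ was a child of $u$, or $u$ was white with partner $y$. In both cases $r(x)\le r(u)\le r(y)$.

Since $u\notin Z$, an open route can pass $u$ in exactly the following ways, up to reversal:

$$p\to u\to c,\qquad c\leftarrow u\to c',\qquad x\sim u\to c,\qquad x\sim u\sim y\ \ (u\text{ white}).$$

The children of $u$ are black. So when the two outer nodes differ, step 1(b) provides an edge with the same two ends as the passage, and it adds no other edges. When they coincide, (L) applies, so the passage does not occur on a shortest open route. Contracting and expanding passages proves the lemma. □

**Lemma 3.** *Steps 2 and 3 yield an ancestral shaded graph with the same model.*

*Proof.* Let $a\sim b$ be bad, with $a$ the ancestor. Then $r(a)<r(b)$, so $b$ is black. The added edges respect $r$ and do not change the ancestor relation. We first show that each added edge can be replaced on a $Z$-open route.

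Suppose the route uses an arrow $a\to b$ added by rule 2(a). Then $a\notin Z$. If $a$ is not an ancestor of a node in $Z$, replace the arrow by an old directed path from $a$ to $b$. Otherwise replace it by

$$a\to\cdots\to z\leftarrow\cdots\leftarrow a\sim b,$$

using a shortest old directed path from $a$ to $Z$.

Suppose it uses an edge $p\to b$ or $x\sim b$ added by rule 2(b). Replace it by $p\to a$ or $x\sim a$, respectively, which has a head at $a$. Continue with $a\sim b$ if $a\in Z$ and with $a\to b$ otherwise. Hence step 2 preserves the model.

After step 2, consider the $Z$-open routes between two distinct nodes. Choose one with fewest edges and, subject to that, fewest links. Suppose it contains a bad link $a\sim b$.

- If this occurrence of $a$ is an end of the route or a non-triplex, the link can be replaced by $a\to b$.
- Otherwise the other edge at $a$ is $p\to a$, or is $x\sim a$ with $a$ black. The two edges can be replaced by $p\to b$ or $x\sim b$, or removed by (L) if $x=b$.

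Both cases contradict the choice of route. So step 3 preserves the model. □

**Lemma 4.** *Let $G$ be a shaded graph on $n$ nodes. Let $K_1,\dots,K_k$ be sets of pairwise linked black nodes, such that every link with a black node has a node in some $K_j$. Then the model of $G$ is the margin of an AMP CG with at most $kn$ hidden nodes. If all nodes of $G$ are black, this CG is a DAG.*

*Proof.* Keep the arrows, make the links between white nodes undirected edges, and remove the other links. Whenever a node $x$ has partners in $K_j$, add a hidden node $h_{xj}$ with arrows to these partners. Also add $x-h_{xj}$ if $x$ is white, and $h_{xj}\to x$ if $x$ is black.

Raise the ranks of the black nodes by $1/2$. Give $h_{xj}$ the rank $r(x)$ if $x$ is white, and a rank below all nodes of $G$ otherwise. Undirected edges now preserve the rank and arrows increase it, so the graph is a CG.

The black nodes of $G$ have no undirected edges in this CG, so colouring them black changes no separation. Eliminating the hidden nodes by Lemma 2 then restores exactly the removed links, because each $K_j$ is pairwise linked. □

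*Proof of Theorem 1.* Correctness follows from Lemmas 1–3. Each effective operation adds an edge, blackens a node or deletes a node, until the final deletion of links. So the running time is polynomial. Applied to an AMP CG, the algorithm gives one direction of the characterization. Lemma 4, with the black nodes as singleton sets, gives the other. □

### Proofs for Section 4

*Proof of Theorem 2.* **Upper bound.** By Theorem 1 it suffices to count ancestral shaded graphs. We group them by their ancestor order, as is done for DAGs in [2].

Choose the colours, a numbering compatible with the arrows, and the cover graph $F$ of the ancestor order. The graph $F$ is triangle-free, and each of its edges must be an arrow. Every other pair has at most two states: arrow or no edge if it is comparable, link or no edge if it is not. Therefore

$$M_{\rm AMP}(n)\le 2^n\,n!\,2^{\binom n2}\sum_{F\text{ triangle-free}}2^{-e(F)},$$

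where $e(F)$ is the number of edges.

Osthus, Prömel and Taraz [12] proved that almost all triangle-free graphs with $n$ nodes and $m$ edges are bipartite, whenever $Cn^{3/2}\sqrt{\log n}\le m\le n^2/4$ for a suitable constant $C$. So for large $n$ and every $m\ge n^{7/4}$, the triangle-free graphs with $m$ edges are at most twice as many as the bipartite ones. There are $2^{o(n^2)}$ graphs with fewer edges. The sum is thus at most $2^{n+1}(3/2)^{n^2/4}+2^{o(n^2)}$, which gives the upper bound.

**Lower bound.** Let $1\le k\le\lceil\sqrt n\rceil$ and $s=\lfloor(n-k)/(2k)\rfloor$. Take

- a set $P=\{p_1,\dots,p_k\}$ of white nodes of rank 0,
- a set $A$ of white nodes of rank 1, split into groups $A_1,\dots,A_k$ of size $s$, and
- a set $B$ of black nodes of rank 2, split into groups $B_1,\dots,B_k$ of size $s$.

Leave any remaining nodes isolated. Put in all arrows from $p_i$ to $A_i$ and all links inside each $B_i$. Then make the following choices freely, and add no other edges.

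- Two nodes in different groups of $A$, or in different groups of $B$, are linked or not.
- A pair $a\in A$, $b\in B$ has no edge, the arrow $a\to b$, or the link $a\sim b$.

Each choice gives an ancestral shaded graph. We show that the model determines the choice.

An inner occurrence of a node of $B$ is always a triplex, and an inner occurrence of a node of $P$ never is. Let $Z$ avoid $B$ and contain all of $P$ except the ends of the route considered. Then a shortest $Z$-open route has all its inner nodes in $A$ and does not revisit its ends. Note also that every head at a node of $A$ comes from $P$.

First let $x,y\in A\cup B$ and $Z=(P\cup A)\setminus\{x,y\}$. An inner node of a shortest open route from $x$ to $y$ would be a non-triplex in $Z$. So $x\perp y\mid Z$ iff $x$ and $y$ are non-adjacent, and the model determines the adjacencies.

Now fix $i$ and $b\in B$. Let $N$ be the set of nodes of $A_i$ adjacent to $b$, and let $T\subseteq N$ be the set of those linked to $b$. For $Y\subseteq N$ put $Z_Y=(P\setminus\{p_i\})\cup(A\setminus Y)$. We claim that

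$$p_i\perp b\mid Z_Y\iff Y=T.\tag{2}$$

If $a\in T\setminus Y$, then $p_i\to a\sim b$ is open. If $a\in Y\setminus T$, then $p_i\to a\to b$ is open. If $Y=T$, all routes with one inner node are blocked. On a longer shortest open route, the second inner node would lie in $A\setminus A_i$, since $A_i$ has no internal edges. It would be a non-triplex in $Z_Y$, which is impossible. This proves (2), so the model determines all edge types.

The number of choices is $3^{(ks)^2}2^{(1-1/k)(ks)^2}$, and $ks=n/2-O(k)$. Lemma 4 with $K_j=B_j$ gives

$$\log M_{\rm AMP}(n,kn)\ge\alpha n^2-O(kn+n^2/k).\tag{3}$$

Taking $k=\lceil\sqrt n\rceil$ completes the proof. □

We turn to the LWF interpretation. Fix an LWF CG $G$. For $W\subseteq O$ let $\overline W=\mathrm{ant}(W)\cap O$, and call $W$ *closed* if $W=\overline W$. For closed $W$, let $U_W$ be the undirected graph on $W$ in which two nodes are adjacent if $G^m_W$ has a path between them with only hidden inner nodes. By the moralization criterion, the margin is determined by the restriction of $\preceq$ to $O$ and the graphs $U_W$.

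Define a graph $H$ on $O$ as follows. Join $a$ and $b$ if they are adjacent in $U_{\overline{\{a,b\}}}$. The edge is $a-b$ if $a\preceq b\preceq a$, it is $a\to b$ if only $a\preceq b$, and it is $a\leftrightarrow b$ if they are incomparable.

A *class* is the set of observed nodes of a connectivity component of $G$. A *collider route* is a route whose inner nodes all lie in collider sections. The next lemma is a form of the representation by maximal anterial graphs [9, 17]. We prove the version that we need.

**Lemma 5.** *The graph $H$ determines the margin of $G$. If $H$ contains $a\leftrightarrow b\leftrightarrow c\leftrightarrow d$, $b\to d$ and $c\to a$, then $a$ and $d$ are adjacent in $H$.*

*Proof.* Take a path witnessing $a\preceq b$ for observed $a,b$, and cut it at its observed nodes. Each piece yields an undirected edge or a forward arrow of $H$. Hence $H$ determines $\preceq$ on $O$, and each class is connected by undirected edges of $H$. Both assertions now follow from this claim:

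*For closed $W$, distinct nodes $a,b$ are adjacent in $U_W$ iff the induced subgraph $H[W]$ has a collider route between them.*

Consider first an edge of $H$ between $u$ and $v$ with a head at $v$, and let $C$ be the component of $v$ in $G$. Since $v\not\preceq u$, no child of $C$ lies in $\mathrm{ant}(\{u,v\})$. A path in $G^m_{\{u,v\}}$ witnessing the edge must therefore enter $C$ from a parent of $C$. That parent is $u$ or is hidden, and it is hidden if the edge is bidirected.

Now take a collider route from $a$ to $b$ in $H[W]$. All witnessing paths of its edges lie in $G^m_W$, which settles the case of a single edge. Otherwise let its collider sections lie in components $C_1,\dots,C_\ell$. For each of the $\ell+1$ edges outside these sections, take the inner nodes of a witnessing path. Add $a$ to the first set and $b$ to the last. These sets are connected in $G^m_W$. The $i$th and $(i+1)$th sets both contain a parent of $C_i$, and the parents of $C_i$ are pairwise adjacent in $G^m_W$. So the union is connected, and $a,b$ are adjacent in $U_W$.

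For the converse, call a route $\pi$ in $G$ between distinct observed nodes *admissible* if every observed inner node lies in a collider section and every collider section contains an observed node. Let $W(\pi)$ be the closure of its set of observed nodes. Every node of a route is $\preceq$ an end of the route or a node of a collider section. So $\pi$ lies in $\mathrm{ant}(W(\pi))$.

If $a,b$ are adjacent in $U_W$, there is a route between them that is open given $W\setminus\{a,b\}$. A shortest one lies in $\mathrm{ant}(W)$ and has no inner occurrence of $a$ or $b$ outside collider sections. It is thus admissible, with $W(\pi)\subseteq W$. We show by induction on length that the ends $a,b$ of any admissible $\pi$ are joined by a collider route in $H[W(\pi)]$.

If $W(\pi)=\overline{\{a,b\}}$, bypass every collider section. The two nodes flanking it are equal or adjacent in $G^m_{\{a,b\}}$. The remaining inner nodes are hidden, so $a$ and $b$ are adjacent in $H$.

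Otherwise $\pi$ meets a $\preceq$-maximal class $K$ of $W(\pi)$ that contains neither $a$ nor $b$. It does so in a collider section. Let $v,v'$ be the first and last observed nodes of that section. The subroutes from $a$ to $v$ and from $b$ to $v'$ are shorter admissible routes, so induction gives two collider routes. Stop each at its first visit to $K$. By maximality of $K$, both then end with a head at $K$. Joining them by an undirected path in $K$ proves the claim. □

**Lemma 6.** *Let $F$ be a graph with no triangle and no subgraph $K_{3,3}$. For every probability vector $x$ on its nodes,*

$$2\theta\sum_{ij\in E(F)}x_ix_j-\sum_ix_i^2\le\theta\sigma,\qquad\text{where }\sigma=\frac{2\theta}{4\theta+1}=0.3502\ldots$$

*Proof.* Suppose the maximum is $\theta s$ with $s>\sigma$. Take a maximizer and delete the nodes of weight zero. Write $x(T)$ for the weight of a set $T$, and let $d_i=x(N(i))$, where $N(i)$ is the set of neighbours of $i$. The Lagrange conditions say that $\theta d_i-x_i$ is constant. Averaging with weights $x_i$ shows that the constant is $\theta s$. So

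$$d_i=s+x_i/\theta.$$

In particular, no node is isolated. For an edge $ij$ we have $d_i+d_j\le1$, so $x_i+x_j<\theta(1-2\sigma)=\sigma/2$. Every weight is therefore below $\sigma/2<0.176$, and every degree is at least 3.

Take a node $y$ and a set $T\subseteq N(y)$ of size $t\in\{3,4\}$. Put

$$m(z)=|N(z)\cap T|,\qquad S=\{z\ne y:m(z)\ge3\},\qquad R=\sum_{z\in S}(m(z)-2)x_z.$$

Since $m$ vanishes on $N(y)$,

$$ts+x(T)/\theta=\sum_zm(z)x_z\le2(1-d_y)+(t-2)x_y+R\le2-2s+R.$$

As $s>0.35$ and $1/\theta>1.7$, we obtain

$$R>0.35(t+2)-2+1.7\,x(T).\tag{4}$$

Since there is no $K_{3,3}$, any three nodes of $T$ have at most one common neighbour in $S$.

If some $y$ has degree 3, take $T=N(y)$. Then $x(T)>0.35$, so (4) gives $R>0.34$. But $|S|\le1$, so $R<0.176$, a contradiction.

Hence all degrees are at least 4. Choose $y$ and $T$ with $t=4$ so that $x(T)$ is largest. Any set of at most four nodes with a common neighbour then has weight at most $x(T)$. By (4), $R>0.1+1.7x(T)$.

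If some $z\in S$ has $m(z)=4$, then $S=\{z\}$ and $R=2x_z\le1.7x(T)+0.3\cdot0.176$, a contradiction. Otherwise each $i\in T$ has at most three neighbours in $S$, so

$$3R=\sum_{i\in T}x(N(i)\cap S)\le4x(T),$$

again a contradiction. □

**Lemma 7.** $\ \log M_{\rm LWF}(n)\le(\beta+o(1))n^2$.

*Proof.* We count the graphs $H$ of Lemma 5 by the regularity method of [4]. At a cost of a factor $2^{O(n\log n)}$, fix the classes and renumber the nodes so that all arrows point to larger numbers. Colour the pairs of nodes as follows.

| | comparable under $\preceq$ | incomparable |
|---|---|---|
| adjacent in $H$ | 1 | 2 |
| non-adjacent in $H$ | 3 | 4 |

The graph $H$ is determined by the *coarse* colouring, in which 3 and 4 are identified. Transitivity and Lemma 5 exclude two patterns.

- **(P1)** Nodes $i<j<l$ where $ij$ and $jl$ have colours in $\{1,3\}$ and $il$ has colour 2.
- **(P2)** Nodes $b<c<a<d$ where $ab,bc,cd$ have colour 2, $bd,ca$ have colour 1, and $ad$ has colour 4.

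Fix a small $\delta>0$, and then a sufficiently small $\varepsilon\le\delta$. Split the nodes into $\lceil1/\delta\rceil$ nearly equal intervals. We use two standard facts [8].

- *Multicolour regularity lemma.* For large $n$, all but $\varepsilon n$ nodes can be divided into equal clusters $V_1,\dots,V_t$, each inside one interval. Here $t$ is bounded in terms of $\varepsilon$ and $\delta$, and all but $\varepsilon t^2$ pairs of clusters are $\varepsilon$-regular in every colour.
- *Embedding lemma.* Take at most four pairwise regular clusters, and prescribe for each pair a colour of density at least $\delta$. Then some choice of one node per cluster realizes these colours.

Call a pair of clusters *good* if it is regular and its clusters lie in different intervals. Its *palette* is the set of colours of density at least $\delta$. Let $w_{ij}\in\{0,1,1+\theta\}$ be the logarithm of the number of coarse colours in the palette. Put $w_{ij}=0$ if the pair is not good or $i=j$.

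At most $5\delta n^2$ pairs of nodes lie outside the good pairs or have a colour outside their palette. Record these pairs and their colours, together with the clusters, good pairs and palettes. There are at most $2^{\eta(\delta)n^2+O_\delta(n)}$ records, where $\eta(\delta)\to0$ as $\delta\to0$. Each record is compatible with at most $2^{Qn^2/2}$ coarse colourings, where

$$Q=\max_x\sum_{i,j}w_{ij}x_ix_j$$

and $x$ ranges over probability vectors. It remains to show that $Q\le1+\theta\sigma=2\beta$.

Following Motzkin and Straus [11], take a maximizer with smallest support. Then $w_{ij}>0$ for all distinct $i,j$ in the support. Indeed, if $w_{ij}=0$, the form is linear under transfers of weight between $i$ and $j$, and one of them could be emptied. The clusters in the support are thus pairwise good, and so linearly ordered.

Let $F$ be the graph of pairs in the support with $w_{ij}=1+\theta$. Their palettes contain both 1 and 2, and

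$$Q=1-\sum_ix_i^2+2\theta\sum_{ij\in E(F)}x_ix_j.$$

By (P1) and the embedding lemma, $F$ has no triangle.

Suppose $F$ contains $K_{3,3}$. Comparing the middle clusters of its two sides gives clusters $X<X'<Y<Y'$ such that $XY$, $XY'$, $X'Y$ and $X'Y'$ are edges of $F$. By (P1) applied to $X,X',Y$, the palette of $XX'$ contains neither 1 nor 3. By (P1) applied to $X,Y,Y'$, the same holds for $YY'$. Both pairs have positive weight, so both palettes are $\{2,4\}$. The embedding lemma now produces (P2) with $b\in X$, $c\in X'$, $a\in Y$ and $d\in Y'$, a contradiction.

So Lemma 6 applies and $Q\le1+\theta\sigma$. Letting $\delta\to0$ finishes the proof. □

*Proof of Theorem 3.* By Lemma 4, the model of every MVR CG is the margin of a DAG. Every DAG is a CG with the same model under each interpretation. Hence

$$M_{\rm DAG}(n)=M_{\rm MVR}(n)\le M_{\rm LWF}(n).$$

In view of Lemma 7, only a lower bound for DAGs is needed. We use three main layers, as in the enumeration of partial orders [7], but with different proportions.

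All nodes are black. Layer 0 consists of two nodes $p,q$. Layers 1, 2 and 3 are sets $A,B,C$, where $|A|=|C|=\lfloor\sigma n/2\rfloor$ and $B$ holds the remaining nodes. Split $B$ into $k\le\lceil\sqrt n\rceil$ nearly equal groups. Put in all arrows from $p$ to $A$ and from $q$ to $B$, and all links inside $C$ and inside each group of $B$. Then choose freely

- no edge, a forward arrow or a link for each pair in $A\times B$ and in $B\times C$,
- no edge or a forward arrow for each pair in $A\times C$, and
- no edge or a link for each pair in different groups of $B$.

Each choice gives an ancestral shaded graph, because links span at most one layer.

We claim that non-adjacent nodes $x,y$ are separated by the set $Z$ of their ancestors other than $x$ and $y$. Suppose not, and take a shortest open route. An inner non-triplex has a tail, and following the route from that tail leads along arrows to an end or a triplex. The node would therefore be in $Z$, which is impossible. So all inner nodes are triplexes in $Z$.

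Assume that the layer of $x$ is not above that of $y$, and let $v$ be the inner node next to $y$. It lies in a lower layer than $y$ and the edge has a head at $v$, so $v\sim y$. Then $v$ is not an ancestor of $y$, so it is an ancestor of $x$. Thus $x$ and $y$ both lie in the layer just above $v$. Layer 0 has no links and $C$ is complete, so $x,y\in B$. All inner nodes then lie in $A$, which has no internal edges. The route is therefore $x\sim v\sim y$, although $v$ is an ancestor of $x$. This contradiction proves the claim.

The model therefore determines the adjacencies. For adjacent $a\in A$ and $b\in B$, the nodes $p$ and $b$ have a separator. If $a\to b$, every such separator contains $a$, and if $a\sim b$, none does. In the same way $q$ identifies the edge types between $B$ and $C$. So different choices give different models.

Apply Lemma 4 to $C$ and the groups of $B$. This gives

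$$
\begin{aligned}
\log M_{\rm DAG}(n,(k+1)n)&\ge\Big[(1+\theta)\sigma(1-\sigma)+\frac{\sigma^2}4+\frac{(1-\sigma)^2}2\Big]n^2-O(n^2/k)\\
&=\beta n^2-O(n^2/k).
\end{aligned}\tag{5}
$$

Taking $k=\lceil\sqrt n\rceil$ completes the proof. □

*Proof of Corollary 1.* Conditioning the model of an LWF CG on a set of nodes gives the model of another LWF CG [17, Section 5]. Models of MVR CGs are margins of DAGs. So every LWF or MVR model with hidden and selection nodes is a marginal LWF model. The intersection in question thus has at most $M_{\rm LWF}(n)$ elements, and it contains all marginal DAG models. Theorems 2 and 3 give the result. □

*Proof of Theorem 4.* The first statement follows from (1). For the second, take $k=\min(\lfloor h/n\rfloor-1,\lceil\sqrt n\rceil)$ in (3) and (5), and compare with the upper bounds of Theorems 2 and 3. □

### An Example Illustrating Algorithm 1

Consider the AMP CG with edges $p\to a$, $c-a$, $a-h$ and $h\to b$, where $h$ is hidden. Step 1(a) colours $b$ black, and step 1(b) replaces $h$ by the link $a\sim b$. The white node $a$ is a triplex between $p$ and $b$, but not between $c$ and $b$. Accordingly, $p\perp b\mid\emptyset$ and $c\perp b\mid\{a,p\}$ hold, while $p\perp b\mid\{a\}$ fails. The lower bound of Theorem 2 exploits this double role of $a$.

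If the CG also contains $a\to b$, the link $a\sim b$ is bad. Step 2 then adds $p\to b$, and step 3 deletes the link.
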